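# A discontinuous glass transition without disorder on the hyperbolic plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts a glass transition at which the Edwards–Anderson order parameter jumps while the free energy stays analytic. For the disorder-free Hamiltonians of low-density parity check (LDPC) codes, this picture has rested on recursions that need a locally tree-like graph. We establish it on graphs with short loops.

For every periodic code with a nonzero codeword, linear confinement and no finite redundancies, we prove that there are two distinct transitions, $0<T_{\rm G}<T_{\rm mem}<\infty$, separated by a phase of weak ergodicity breaking. If the infinite redundancies also satisfy a growth condition, both transitions are discontinuous. We verify all these hypotheses for the Hamming Tanner–Ising model on the $\{3,7\}$ tiling of the hyperbolic plane, when the local code is read in a suitable periodic pattern of directions. When it is read in the same direction everywhere, the model has no transition at all. For one pattern we also construct closed surfaces on which the free energy is exactly analytic and the plateau of the autocorrelation function jumps.

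Our results concern infinite-volume Gibbs states, and dynamics after the thermodynamic limit has been taken. We do not estimate barrier heights.

## I. Introduction

In mean-field theory, glassiness sets in through an unusual transition [1]. At a sharp temperature the equilibrium state splits into many pure states, and the Edwards–Anderson order parameter jumps, yet thermodynamic functions show no singularity. For sparse models this transition is located by a recursion on a tree [2,3]. In Euclidean space it is generally expected to become a crossover. A tree differs from a Euclidean lattice in two ways: it expands, and it has no loops. Which of the two does the transition need?

LDPC codes offer a setting in which to separate them. Placke, Sommers, Breuckmann, Rakovszky and Khemani [4] proved that strongly expanding codes without redundancies have spin-glass order at low temperature. They also simulated a *Tanner–Ising model* on the $\{3,7\}$ hyperbolic tiling, where every edge lies in two triangles, and found two transitions. Ergodicity breaks weakly at $T_{\rm mem}$ and glass order appears at a lower $T_{\rm G}$. They left three problems open: proving that the intermediate phase exists, treating Tanner–Ising models rigorously, and deciding whether short loops change the physics. Sommers and Huse [5] have since studied the tree-like version in detail, and again raise the question of loops.

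Related results point in the same direction. A memory can be stable while its free energy is analytic [6], although in finite dimensions long-lived memories require local redundancies [7]. For bootstrap percolation on hyperbolic lattices, Sausset, Toninelli, Biroli and Tarjus proved that a transition exists and gave evidence that it is discontinuous [8].

**We prove that a periodic, unfrustrated Ising model on the hyperbolic plane has both transitions, and that both are discontinuous.** The main contributions are as follows.

- **The intermediate phase is universal.** It occurs in every periodic code with a nonzero codeword, linear confinement and no finite redundancies. The two temperatures obey a sharp inequality.
- **Discontinuity follows from geometry.** It suffices that infinite redundancies grow fast enough compared with the spectral radius of the graph. No recursion is used.
- **Short loops can matter.** On the $\{3,7\}$ tiling, the direction in which the local code is read decides between two discontinuous transitions and none.

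The main idea is to encode glass order in a random infinite redundancy, obtained by Fourier transforming the square root of a partition function. The code forces this redundancy to spread quickly. Its correlations, however, are controlled by functions of independent variables, and these cannot spread faster than the spectral radius allows. The two facts are compatible only if the density of the redundancy is zero or bounded below.

We define the transitions through boundary conditions, as in the recursive analysis of Ref. [4]. We do not construct the bottleneck decomposition of a finite system that is also used there.

Section II introduces the models and order parameters. Section III states the general theorems and explains their proofs, and Sec. IV treats the hyperbolic plane. Complete proofs are in Apps. A–D.

## II. Periodic codes and their Gibbs states

### A. The Hamiltonian

A *periodic code* consists of a set $E$ of bits and a set $V$ of nodes, joined in a connected, locally finite bipartite graph. Each node $v$ carries a space $D_v$ of parity checks on its bits, with $|D_v|=Q\ge2$. An infinite group $\Gamma$ preserves these data and acts freely on $V$ with finitely many orbits. We write ${\rm Av}_v$ for the average over orbits.

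For $x\in\mathbb F_2^E$, the *syndrome* $S_vx$ is the linear functional $\alpha\mapsto\alpha\cdot x$ on $D_v$. It lies in the dual space $F_v$. The energy counts violated nodes:
$$\mathcal H(x)=\sum_v \mathbf 1[S_vx\ne0].$$
This is the symmetrized model of Ref. [4], with the energy rescaled. A *codeword* is a possibly infinite $x$ with $Sx=0$.

At inverse temperature $\beta=1/T$, put
$$y=e^{-\beta},\qquad \theta=\frac{1-y}{1+(Q-1)y},\qquad \pi(a)=\theta\,\mathbf 1[a=0]+\frac{1-\theta}{Q}.$$
The Boltzmann weight of a node is proportional to $\pi(S_vx)$. With $\chi_B(x)=(-1)^{B\cdot x}$,
$$Q\,\pi(S_vx)=1+\theta\sum_{\alpha\in D_v\setminus0}\chi_\alpha(x).\tag{1}$$

### B. Redundancies and expansion

A *chain* is an element $z\in\prod_vD_v$. Its size $|z|$ counts the nodes with $z_v\neq0$, and its boundary is $H^{\mathsf T}z=\sum_vz_v\in\mathbb F_2^E$. A *redundancy* is a possibly infinite chain with $H^{\mathsf T}z=0$. A *kernel* is a symmetric, $\Gamma$-invariant function $k:V\times V\to[0,\infty)$ of finite range, and $\|k\|$ is its norm on $\ell^2(V)$.

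**Definition II.1.** We consider three properties.

- **(A1) No finite redundancies.** Every nonzero redundancy is infinite.
- **(A2) Confinement.** There is a nonzero codeword, and for some $\gamma>0$ every finite $x$ has $\mathcal H(x)\ge\gamma|x|$.
- **(A3) Thick redundancies.** For every $M$ there is a kernel with $\|k\|\le1$ such that $\sum_wk(v,w)\mathbf 1[z_w\ne0]\ge M$ whenever $z$ is a redundancy with $z_v\ne0$.

On a hyperbolic graph, (A3) holds if redundancies grow exponentially faster than the square root of the volume of a ball.

### C. Weak and strong ergodicity breaking

Assume (A1). Call a finite set of bits $B$ *exact* if $B=H^{\mathsf T}z$ for a finite chain $z$. By Eq. (1), switching on the interactions one at a time leads to the *free* Gibbs state $\mu$, with
$$\mu(\chi_B)=\theta^{|z|}\ \text{ if }B=H^{\mathsf T}z\text{ is exact},\qquad \mu(\chi_B)=0\ \text{ otherwise}.$$
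Under $\mu$ the syndromes are independent with law $\pi$. This is the equilibrium state.

The *polarized* state $\mu^+$ is the limit of the states $\mu^+_\Lambda$ in which all bits outside a finite set $\Lambda$ are zero. It describes the valley around a ground state.

Let $\mathcal T$ be the tail $\sigma$-algebra. Conditioning $\mu$ on $\mathcal T$ gives its decomposition into pure states. The two order parameters are
$$q={\rm Av}_v\sum_{a\in F_v}{\rm Var}_\mu\big[\mu(S_v=a\mid\mathcal T)\big],\qquad m={\rm Av}_v\big[\mu^+(S_v=0)-\pi(0)\big].$$
Here $q$ is an Edwards–Anderson parameter for the syndromes. Codeword symmetries do not change syndromes, so symmetry breaking alone cannot make $q$ positive. The number $m$ is the amount by which the energy per node in $\mu^+$ lies below its equilibrium value.

## III. Two transitions from expansion

**Theorem III.1 (Three phases).** *For a periodic code satisfying (A1) and (A2), there are temperatures $0<T_{\rm G}<T_{\rm mem}<\infty$ with the following properties.*

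1. *For $T>T_{\rm mem}$ the Gibbs state is unique.*
2. *For $T_{\rm G}<T<T_{\rm mem}$ the state $\mu$ is pure, so $q=0$. However $m>0$, so $\mu^+\ne\mu$.*
3. *For $T<T_{\rm G}$ both $q$ and $m$ are positive. Two pure states drawn independently from $\mu$ almost surely have different syndrome marginals at infinitely many nodes. In particular, no codeword maps one to the other.*

*Moreover,*
$$\theta(T_{\rm mem})\le\theta(T_{\rm G})\tanh\frac1{2T_{\rm G}}.\tag{2}$$

The last property in item 3 is incongruence in the spirit of Huse and Fisher [9].

**Theorem III.2 (Both transitions are discontinuous).** *If (A3) also holds, then $q(T_{\rm G})>0$ and $m(T_{\rm mem})>0$. Thus $q$ jumps at $T_{\rm G}$ and $m$ jumps at $T_{\rm mem}$.*

To pass to closed graphs, let $\Gamma_n$ be decreasing normal subgroups of finite index in $\Gamma$, with trivial intersection. Let $x_t$ be heat-bath dynamics on the quotient code, with each bit updated at rate one. Write $V_n$ for the nodes of the quotient.

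**Theorem III.3 (Closed graphs).** *Assume (A1), and that the quotient codes have no nonzero redundancy. Their free energy per node is independent of $n$ and analytic for all $T>0$. Furthermore:*

1. *In equilibrium,*
$$\lim_{t\to\infty}\lim_{n\to\infty}{\rm Av}_v\Big[\mathbb P(S_vx_0=S_vx_t)-\sum_a\pi(a)^2\Big]=q .$$
*If $\mu$ is pure, every local connected autocorrelation tends to zero in this order of limits.*
2. *In equilibrium and for every $t$, the mutual information obeys $\liminf_n |V_n|^{-1}\,\mathsf I(Sx_0;Sx_t)\ge2q^2$.*
3. *There are initial distributions for which, at every fixed $t$, the expected energy per node tends to $1-\pi(0)-m$.*

Under all three hypotheses, the system therefore stores an extensive amount of information *within* a symmetry sector, up to and including $T_{\rm G}$. Between the two transitions, equilibrium correlations decay while special initial states fail to equilibrate.

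### A. Why the transitions are separated

Glass order can be phrased as an inference problem: noisy syndromes and distant bits reveal something about a local check. A noisy observation is less useful than one which is exact with probability $\eta=\theta\tanh(\beta/2)$ and erased otherwise. The polarized state at parameter $\eta$, in its Fortuin–Kasteleyn (FK) representation, enforces at least that many checks exactly. Glass order at $\theta$ thus implies memory at $\eta<\theta$.

The first comparison is the information-percolation method of Abbe and Boix-Adserà and of Polyanskiy and Wu [10]. The second is the usual domination for FK measures [11].

### B. Why the transitions are discontinuous

We construct an invariant random redundancy $z$ whose density $\rho$ is comparable to $q$. By (A3), a node of $z$ sees $k$-weight at least $M$ in $z$. On the other hand, we show that
$${\rm Av}_v\sum_wk(v,w)\,\mathbb P(z_v\ne0,\,z_w\ne0)\le C\rho+C_k\rho^2,\tag{3}$$
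where $C$ does not depend on $k$ when $\|k\|\le1$. Taking $M=2C$ gives $\rho=0$ or $\rho\ge C/C_k$. Semicontinuity turns this gap into a jump. For $m$, the same argument applies to the redundancy in the high-temperature expansion.

The Fourier transform of a square root of a probability law is familiar from Regev's reduction and from channel duality [12]. Spectral bounds on functions of independent variables are familiar from the study of factors of i.i.d. processes [13]. What is new here is their combination into Eq. (3).

### C. Comments and instantiations

The Ising model on a regular tree of even degree $K+1\ge4$ satisfies (A1) and (A2). Its thresholds are $\theta=1/K$ and $\theta=1/\sqrt K$, and both transitions are continuous [14]. So Eq. (2) is sharp, and (A3) cannot be dropped.

The hypotheses hold for a broad class of Sipser–Spielman codes [15], with bits on edges and nodes on vertices.

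**Corollary III.4.** *Consider a periodic Tanner code on a regular graph whose adjacency operator has norm $\lambda$. Suppose the local codes contain the all-ones word, and that their distances and dual distances all exceed $\lambda$. Then Theorems III.1 and III.2 apply.*

*Proof.* Let $d,d^\perp>\lambda$ be lower bounds on these distances. The support of a redundancy induces a subgraph of minimum degree at least $d^\perp$, so it cannot be finite. The $j$th power of the adjacency operator, divided by $\lambda^j$, gives (A3) with $M=(d^\perp/\lambda)^j$. If a finite $x$ touches the vertex set $U$, then $d(|U|-\mathcal H(x))\le2|x|\le\lambda|U|$, which gives (A2). ∎

## IV. Tanner–Ising models on the hyperbolic plane

Place bits on the edges of the $\{3,7\}$ tiling. Let $\omega\in\mathbb F_8$ satisfy $\omega^3=\omega+1$. Number the edges around each vertex cyclically, and impose the $[7,4,3]$ Hamming constraint
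$$\sum_{j=0}^6x_j\omega^j=0 .$$
The code is cyclic, so the starting edge is irrelevant. The only choice is the *handedness* of each vertex, meaning whether the numbering is clockwise or counterclockwise. Corollary III.4 does not apply to this small degree, and we use planarity instead.

A *strip* is a straight row of triangles $v_iv_{i+1}v_{i+2}$, $i\in\mathbb Z$. Around $v_i$, the neighbors $v_{i-2},v_{i-1},v_{i+1},v_{i+2}$ are consecutive. A periodic choice of handedness is *mixed* if every strip contains vertices of both kinds.

**Theorem IV.1.**

1. *Every mixed periodic choice satisfies (A1)–(A3). The model therefore has three phases and two discontinuous transitions.*
2. *If all vertices have the same handedness, the Gibbs state is unique at every $T>0$.*
3. *There is an explicit mixed choice, and an explicit tower of closed hyperbolic surfaces, to which Theorem III.3 applies. The codes on these surfaces have rate exactly $1/7$.*

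The mechanism behind item 2 is simple. A strip of uniform handedness carries a ladder-shaped codeword, and a finite piece of the ladder costs bounded energy. Mixing the two kinds of vertices breaks the ladders.

Reference [4] describes its local code as cyclic, but the check matrix printed there is not cyclic in the printed order. Item 2 need not conflict with those simulations, and we make no claim about that particular labeling.

## V. Summary and outlook

The mean-field scenario of a discontinuous glass transition with an analytic free energy survives on a planar graph made entirely of triangles. It requires neither disorder nor frustration. Confinement produces two distinct transitions in periodic codes without finite redundancies, and the growth of infinite redundancies makes both discontinuous.

Several questions remain. We have not shown that the relaxation times on our closed surfaces are exponential in the volume, nor computed the configurational entropy. We also do not know whether the square-root threshold implicit in (A3) can be lowered.

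## Appendix A: The three phases

Throughout, $\Lambda\uparrow E$ is a finite set of bits, $N(\Lambda)$ is the set of its nodes, and $A$ is a finite set of nodes. Constants in $C$ and $\asymp$ depend on the code and are uniform for $\theta$ in compact subsets of $(0,1)$.

For finitely supported $b\in\prod_vF_v$, put
$$R_b(x)=\prod_v\frac{\pi(S_vx+b_v)}{\pi(S_vx)},\qquad\text{so that }\mu(R_b)=1 .$$
Convolution with $\pi$ is invertible. Hence the $R_b$ with $b$ supported in $A$ form a basis for the functions of the syndromes on $A$.

For inexact $B$, let $N_A$ be the least size of a chain on $A$ whose boundary agrees with $B$ on all bits having all their nodes in $A$. Then $N_A\to\infty$ as $A\uparrow V$. Otherwise a pointwise limit of such chains would make $B$ exact.

Since $\mathbf 1[S_v=0]=Q^{-1}\sum_{\alpha}\chi_\alpha$, the model is a ferromagnet. We use the Griffiths inequalities [16]. Correlations are nonnegative and increase with the couplings. They also dominate, in absolute value, the correlations obtained by changing signs of couplings.

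### 1. The glass order parameter

Define
$$\Phi_\Lambda(\xi)=\log\sum_{u\in\mathbb F_2^\Lambda}\prod_{v\in N(\Lambda)}\pi(\xi_v+S_vu),\qquad \Delta_b^\Lambda(\xi)=\Phi_\Lambda(\xi+b)-\Phi_\Lambda(\xi).$$
Let $x\sim\mu$, so that $\xi=Sx$ is i.i.d. Resampling the bits in $\Lambda$ produces $x+u$ with probability proportional to the summand. Hence $e^{\Delta^\Lambda_b}=\mu(R_b\mid x_{\Lambda^c})$ for large $\Lambda$.

By reverse martingale convergence, $\Delta_b^\Lambda$ converges almost surely and in $L^2$ to
$$\Delta_b=\log\mu(R_b\mid\mathcal T).$$
These limits are bounded, $\Gamma$-equivariant functions of $\xi$. They satisfy
$$\Delta_{b+b'}(\xi)=\Delta_b(\xi)+\Delta_{b'}(\xi+b).\tag{A1}$$
Put $W_v=\sum_{b\in F_v}\Delta_b^2$. The basis property gives $q\asymp{\rm Av}_v\mathbb EW_v$.

We next use Nishimori's gauge transformation [17]. Let $X$ be uniform and independent of $\xi$, and put $Y=SX+\xi$. Given $Y$ and $X_{\Lambda^c}$, the posterior of $X$ has the same weights on shifts $u$ as above. Given $Y_{A^c}$ and $X_{\Lambda^c}$, the probabilities of the values $Y_A+b$ and $Y_A$ have ratio $e^{\Delta_b^\Lambda}$. Define
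$$\epsilon_\Lambda(\theta)={\rm Av}_v\sum_{\alpha\in D_v\setminus0}\mathbb E\Big[\mathbb E\big(\chi_\alpha(X)\mid Y_{V\setminus v},X_{\Lambda^c}\big)^2\Big].$$
The inner expectations, multiplied by $\theta$, are the Fourier coefficients of the conditional law of $Y_v$. Parseval's identity therefore gives
$$\epsilon:=\lim_\Lambda\epsilon_\Lambda\asymp{\rm Av}_v\mathbb EW_v\asymp q.\tag{A2}$$

The function $\epsilon_\Lambda$ is continuous in $\theta$ and decreases with $\Lambda$. It increases with $\theta$, because lowering $\theta$ amounts to adding independent noise to $Y$. Thus $\epsilon$ is nondecreasing and upper semicontinuous, hence right-continuous.

### 2. The memory order parameter

Let $\zeta$ be a random chain on $N(\Lambda)$, with probability proportional to $\theta^{|\zeta|}$, subject to $H^{\mathsf T}\zeta=0$ on $\Lambda$. Expanding with Eq. (1) gives
$$\mathbb E(-1)^{\zeta\cdot b}=\mu_\Lambda^+(R_b),\qquad \mu_\Lambda^{+,-A}(\chi_{H^{\mathsf T}z})=\theta^{-|z|}\,\frac{\mathbb P(\zeta_A=z)}{\mathbb P(\zeta_A=0)}.\tag{A3}$$
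Here $z$ is a chain on $A$, and the superscript $-A$ means that the interactions in $A$ are deleted. By the first identity, $\zeta$ converges in law to an invariant random redundancy.

Put
$$\phi(\theta)=\lim_\Lambda{\rm Av}_v\sum_{\alpha\in D_v\setminus0}\mu_\Lambda^{+,-v}(\chi_\alpha).$$
By the Griffiths inequalities this is a decreasing limit of continuous nondecreasing functions. So $\phi$ is nondecreasing and right-continuous. Restoring the interaction at $v$, and using the second identity in Eq. (A3), gives
$$\phi\asymp m\asymp{\rm Av}_v\mathbb P(\zeta_v\neq0).$$

### 3. What vanishing order parameters imply

**Lemma A.1.** *Assume (A1), and let $\theta<\theta'$. If $\epsilon(\theta')=0$, then $\mu$ is pure at $\theta$. If $\phi(\theta')=0$, then the Gibbs state at $\theta$ is unique.*

*Proof.* Suppose $\epsilon(\theta')=0$. By monotonicity and Eqs. (A1)–(A2), every $\Delta_b$ vanishes at both parameters. Thus $\mu(\chi_B\mid\mathcal T)$ is constant for exact $B$.

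Now let $B$ be inexact. Take observations $Y'$ at $\theta'$, and condition on $\mathcal G=(Y'_{A^c},X_{\Lambda^c})$, with $\Lambda$ large. Let $L$ be the conditional density of $Y'_A$ relative to the uniform law, and put
$$J=L\cdot\mathbb E(\chi_B(X)\mid Y_A',\mathcal G),\qquad\text{so that }|J|\le L .$$
The Fourier coefficient of $J$ at a chain $z$ is $\theta'^{|z|}\,\mathbb E(\chi_{B+H^{\mathsf T}z}(X)\mid\mathcal G)$. Bits having all their nodes in $A$ are uniform and independent of everything else given $\mathcal G$. So this coefficient vanishes when $|z|<N_A$.

Adding noise on $A$ to reach $\theta$ multiplies the coefficient by $(\theta/\theta')^{|z|}$. After this step, the mean absolute posterior bias of $\chi_B$ is the $L^1$ norm of the smoothed function. It is at most $(\theta/\theta')^{N_A}\mathbb E\|L\|_2$. Adding noise outside $A$ can only reduce it.

As $\Lambda\uparrow E$, the bounded density $L$ tends to $1$, because all $\Delta_b$ vanish. Hence at $\theta$,
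$$\mu\big|\mu(\chi_B\mid\mathcal T)\big|\le(\theta/\theta')^{N_A}.$$
Letting $A\uparrow V$ proves that $\mu$ is pure.

Suppose instead that $\phi(\theta')=0$. Then $\zeta\to0$ locally at both parameters. A boundary condition only changes signs of couplings. By Eq. (A3), after deleting the interactions in $A$, the syndromes on $A$ become uniform as $\Lambda\uparrow E$, uniformly over boundary conditions. Restoring these interactions shows that every Gibbs state agrees with $\mu$ on syndromes.

For inexact $B$, raise the parameter to $\theta'$ outside $A$ and expand with Eq. (1). This gives
$$\mu^+_{\Lambda,\theta}(\chi_B)\le\frac{(\theta/\theta')^{N_A}}{\mathbb P_{\theta'}(\zeta_A=0)}.$$
Let $\Lambda\uparrow E$ and then $A\uparrow V$. We find that $\chi_B$ has mean zero in $\mu^+$, and hence in every Gibbs state. ∎

### 4. Comparing the two order parameters

For a set $\mathcal O$ of *open* nodes, let
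$$\mathcal K_\Lambda(\mathcal O)=\{u\in\mathbb F_2^\Lambda:S_wu=0\text{ for all }w\in\mathcal O\}.$$
Call $B$ *forced in $\Lambda$* if it is orthogonal to this space. This event increases with $\mathcal O$.

Write each Boltzmann factor as $y+(1-y)\mathbf 1[S_w=0]$ and expand. Then $\mu^+_\Lambda(\chi_B)$ is the probability that $B$ is forced, under the FK measure
$$P^{\rm FK}_\Lambda(\mathcal O)\propto(1-y)^{|\mathcal O|}\,y^{|N(\Lambda)\setminus\mathcal O|}\,|\mathcal K_\Lambda(\mathcal O)|.$$
Given the other nodes, $w$ is open with probability
$$p_\Lambda(w,\mathcal O)=\frac{1-y}{1-y+y\,|S_w\mathcal K_\Lambda(\mathcal O\setminus w)|}\in[\theta,\,1-y].\tag{A4}$$
So $P^{\rm FK}_\Lambda$ lies stochastically between independent percolation at densities $\theta$ and $1-y$. The same holds with one interaction deleted.

**Lemma A.2.** *With $\eta=\theta\tanh(\beta/2)$, we have $\epsilon(\theta)\le\phi(\eta)$.*

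*Proof.* Let a syndrome $a$ have any law $P$. Let $h(a)$ have mean zero and variance one, and observe $Y_w=a+\xi_w$. Then
$$\mathbb E\big[\mathbb E(h\mid Y_w)^2\big]=\theta\sum_a\lambda_a\,g(P(a)),\qquad \lambda_a=P(a)h(a)^2,\quad g(t)=\frac{\theta t}{(1-\theta)/Q+\theta t}.$$
The function $g$ is increasing and concave, and $g(1/2)=\tanh(\beta/2)$.

We claim that $\sum_a\lambda_aP(a)\le1/2$. This is clear if every $P(a)\le1/2$. If $P(a)=t>1/2$, then Cauchy–Schwarz and the zero mean give $\lambda_a\le1-t$. The sum is then at most $2t(1-t)\le1/2$. By Jensen's inequality, the displayed second moment is at most $\eta$.

An observation that reveals $a$ with probability $\eta$, and is otherwise erased, achieves exactly $\eta$. We may therefore replace the observations in $\epsilon_\Lambda$ by erasure observations, one at a time and conditionally on the rest, without decreasing $\epsilon_\Lambda$.

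After all replacements, the squared bias of $\chi_\alpha$ is the indicator that $\alpha$ is forced by percolation of density $\eta$. By Eq. (A4), its mean is at most $\mu_\Lambda^{+,-v}(\chi_\alpha)$ evaluated at parameter $\eta$. ∎

### 5. Proof of Theorem III.1

Set $\theta_{\rm G}=\inf\{\theta:\epsilon>0\}$ and $\theta_{\rm mem}=\inf\{\theta:\phi>0\}$. Dobrushin's criterion gives uniqueness at high temperature, so $\theta_{\rm mem}>0$.

To show that $\theta_{\rm G}<1$, resample $x\sim\mu$ in $\Lambda$, obtaining $x+u$. Call two bits adjacent when they share a node. Removing a connected component $c$ from $u$ shows that, given $x$, the probability that $c$ is a component is at most
$$\min(1,R_{Sc}(x))\le R_{Sc}(x)^{1/2}.$$
The mean of the right side is $\mathsf b^{\mathcal H(c)}$. Here $\mathsf b=\sum_a\sqrt{\pi(a)\pi(a+a')}$ for any $a'\ne0$, and $\mathsf b\to0$ as $T\to0$.

At most $C^j$ connected sets of size $j$ contain a given bit $i$. By confinement, at low temperature,
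$$\mathbb P(u_i=1)\le\sum_{j\ge1}C^j\mathsf b^{\gamma j}\le\tfrac14 .$$
Hence $\mu[\mu(\chi_i\mid\mathcal T)^2]\ge1/2$. But $\mu(\chi_i)=0$ if $i$ belongs to a codeword. So $\mu$ is not pure, and Lemma A.1 gives $\theta_{\rm G}<1$.

Lemma A.2 now gives Eq. (2), and with it $0<\theta_{\rm mem}<\theta_{\rm G}$. Lemma A.1 gives the statements about uniqueness and purity.

Finally, suppose $q>0$. The marginals $\mu(S_v=\cdot\mid\mathcal T)$ are equivariant functions of $\xi$. For two independent samples, the nodes where these marginals differ form an invariant random set. It is nonempty with positive probability, hence almost surely by ergodicity. An invariant nonempty random subset of $V$ is almost surely infinite. ∎

## Appendix B: Discontinuity

### 1. A spectral bound

**Lemma B.1.** *For finite nonempty $Z\subset V$, let $f_Z:V\to[0,\infty)$ satisfy $f_{gZ}(gv)=f_Z(v)$ for $g\in\Gamma$. Then every kernel obeys*
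$${\rm Av}_v\sum_wk(v,w)\sum_Zf_Z(v)f_Z(w)\le\|k\|\,{\rm Av}_v\sum_Zf_Z(v)^2 .$$

*Proof.* Each stabilizer $\Gamma_Z$ is finite. For an invariant nonnegative function $F(Z,v)$, counting orbits of pairs gives
$$\sum_{v\in V/\Gamma}\sum_ZF(Z,v)=\sum_{[Z]}|\Gamma_Z|^{-1}\sum_{v\in V}F(Z,v).$$
Apply this to both sides, and use $\langle f_Z,kf_Z\rangle\le\|k\|\,\|f_Z\|^2$. ∎

### 2. The glass transition

**Constructing the redundancy.** The function $p_\Lambda=2^{-|\Lambda|}e^{\Phi_\Lambda}$ is a probability law on $\prod_{v\in N(\Lambda)}F_v$. It is the law of $\xi+Su$ with $u$ uniform in $\mathbb F_2^\Lambda$.

Let $\psi=\sqrt{p_\Lambda}$, and let $\hat\psi$ be its unitary Fourier transform. Draw a chain $z$ with probability $\hat\psi(z)^2$. Since $\psi$ is invariant under every shift $Su$, we have $H^{\mathsf T}z=0$ on $\Lambda$. Also
$$\mathbb E(-1)^{z\cdot b}=\sum_\xi\psi(\xi)\psi(\xi+b)=\mathbb E\,e^{\Delta^\Lambda_b/2}.$$
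The last expectation may be taken with $\xi$ i.i.d., because $\Delta_b^\Lambda$ is invariant under the same shifts. Thus $z$ converges in law to an invariant random redundancy. Let $\rho={\rm Av}_v\mathbb P(z_v\ne0)$.

We have $\sum_{a\in F_v}(1-(-1)^{z\cdot a})^2=2Q\,\mathbf 1[z_v\ne0]$. Parseval's identity therefore gives, for $v\ne w$,
$$2Q\,\mathbb P(z_v\ne0)=\sum_{a\in F_v}\mathbb E(1-e^{\Delta_a/2})^2,$$
$$4Q^2\,\mathbb P(z_v\ne0,z_w\ne0)=\sum_{a\in F_v,\,b\in F_w}\mathbb E\big(1-e^{\Delta_a/2}-e^{\Delta_b/2}+e^{\Delta_{a+b}/2}\big)^2 .$$
The first identity shows that $\rho\asymp{\rm Av}_v\mathbb EW_v\asymp\epsilon$.

Put $\Delta_{a,b}=\Delta_{a+b}-\Delta_a-\Delta_b$. The bracket in the second identity equals
$$(1-e^{\Delta_a/2})(1-e^{\Delta_b/2})+e^{(\Delta_a+\Delta_b)/2}(e^{\Delta_{a,b}/2}-1).$$
All the $\Delta$'s are bounded, so
$$\mathbb P(z_v\ne0,z_w\ne0)\le C\,\mathbb E[W_vW_w]+C\sum_{a,b}\mathbb E\Delta_{a,b}^2.\tag{B1}$$

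**Bounding its correlations.** Every $f\in L^2$ of the i.i.d. field $\xi$ has an orthogonal Hoeffding decomposition $f=\sum_Zf^Z$ over finite sets $Z$. The term $f^Z$ depends only on $\xi_Z$ and has mean zero in each of these variables. Let $\|k\|\le1$.

For the first term in Eq. (B1),
$${\rm Cov}(W_v,W_w)\le\sum_{Z\ne\emptyset}\|W_v^Z\|\,\|W_w^Z\|,\qquad \sum_Z\|W_v^Z\|^2=\mathbb EW_v^2\le C\,\mathbb EW_v .$$
By Lemma B.1, the $k$-weighted sum of $\mathbb E[W_vW_w]$ is at most $C\rho+C_k\rho^2$.

For the second term, let $\mathbb E_v$ denote averaging over $\xi_v$. The function $(1-\mathbb E_v)\Phi_\Lambda$ is an average of the $-\Delta_a^\Lambda$ with $a\in F_v$. It therefore converges in $L^2$ to an equivariant function $g_v$ with $\mathbb Eg_v^2\le\mathbb EW_v$.

Its components are $g_v^Z=\lim_\Lambda\Phi_\Lambda^Z$ when $v\in Z$, and zero otherwise. In particular, $g_v^Z=g_w^Z$ when $v,w\in Z$.

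The mixed difference of $\Phi_\Lambda$ at $v$ and $w$ equals that of $(1-\mathbb E_w)(1-\mathbb E_v)\Phi_\Lambda$. Shifts at these two nodes are bounded operators on $L^2$. Consequently,
$$\mathbb E\Delta_{a,b}^2\le C\|(1-\mathbb E_w)g_v\|^2=C\sum_Z\|g_v^Z\|\,\|g_w^Z\|.$$
Lemma B.1 bounds the $k$-weighted sum by $C\rho$. The diagonal $w=v$ contributes at most $\rho$, since $k(v,v)\le1$. This proves Eq. (3).

**The jump.** By hypothesis (A3), the left side of Eq. (3) is at least $M\rho$ for a suitable kernel. Choose $M=2C$, uniformly in a neighborhood of $\theta_{\rm G}$. In that neighborhood, $\epsilon$ is either zero or at least some $\epsilon_0>0$. Right-continuity gives $\epsilon(\theta_{\rm G})\ge\epsilon_0$, and so $q(T_{\rm G})>0$.

### 3. The memory transition

Let $e_v=\mathbf 1[S_v=0]$. Raise $\beta$ by $h$ on a finite set $A$ only. By the Griffiths inequalities, the mean of $e_v$ is then at most $\mu^+_{\beta+h}(e_v)$. Differentiate at $h=0$ and let $A\uparrow V$. Wherever the derivative on the right exists, this gives
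$$\sum_w{\rm Cov}_{\mu^+}(e_v,e_w)\le\frac{d}{d\beta}\mu^+(e_v).$$
The terms are nonnegative and $\mu^+(e_v)$ is monotone in $\beta$. So the sum is finite for almost every $\beta$. Fix such a $\beta$.

We have $Q^{-1}\sum_{b\in F_v}R_b=1/(Q\pi(S_v))$, which is an affine function of $e_v$. By Eq. (A3), the matrix
$$\mathsf C(v,w)={\rm Cov}\big(\mathbf 1[\zeta_v\ne0],\mathbf 1[\zeta_w\ne0]\big)$$
is therefore a constant multiple of ${\rm Cov}_{\mu^+}(e_v,e_w)$ off the diagonal. Its rows are summable, so it is a bounded positive operator on $\ell^2(V)$.

The averaged diagonal entry $\tau$ is a trace on bounded $\Gamma$-invariant operators. With $\rho={\rm Av}_v\mathbb P(\zeta_v\ne0)$ and $\|k\|\le1$,
$$\tau(k\mathsf C)=\tau(\mathsf C^{1/2}k\,\mathsf C^{1/2})\le\tau(\mathsf C)\le\rho .$$
This is Eq. (3) for $\zeta$, with $C=1$. Hypothesis (A3) now bounds $\phi$ below, uniformly for almost every $\theta$ slightly above $\theta_{\rm mem}$. Right-continuity gives $m(T_{\rm mem})>0$. This completes the proof of Theorem III.2. ∎

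## Appendix C: Closed graphs

Without redundancies, the partition function is $2^{\dim\ker S}(1+(Q-1)y)^{|V_n|}$, and the syndromes are independent. The mean of $\chi_B$ is $\theta^{|z|}$ if $B=H^{\mathsf T}z$ on the quotient, and zero if there is no such $z$. For $B$ inexact in the infinite code, any such $z$ has size at least $N_A$ once $n$ is large. So the equilibrium states converge locally to $\mu$.

**Items 1 and 2.** The dynamics has finite range, so local observables at fixed times converge to those of the infinite-volume dynamics. Every Gibbs state is reversible for that dynamics. In a pure state $\nu$, the quantity $\nu(fP_tf)$ decreases to $\nu(f)^2$ [18, Ch. IV]. Integrating over the pure states of $\mu$ proves item 1.

Independence of the initial syndromes gives
$$\mathsf I(Sx_0;Sx_t)\ge\sum_v\mathsf I(S_vx_0;S_vx_t).$$
Item 2 follows from Pinsker's inequality and the monotone convergence just used.

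**Item 3.** Since $\mu^+$ is stationary, it suffices to approximate it locally by measures on the quotients. We adapt the monotone construction of Häggström, Jonasson and Lyons [19].

The probability in Eq. (A4) increases with $\mathcal O$ and decreases with $\Lambda$. Declare the nodes outside $N(\Lambda)$ open. Then $P^{\rm FK}_\Lambda$ decreases to a limit $P^{\rm FK}$. The event that $B$ is forced in $\Lambda$ also decreases with $\Lambda$. Hence
$$\mu^+(\chi_B)=P^{\rm FK}(B\text{ is forced in every }\Lambda).\tag{C1}$$

Let $E_r(v)$ be the set of bits within distance $r$ of $v$. Start with all nodes open. For a time $t$, update each node $v$ at rate one, opening it with probability $p_{E_r(v)}(v,\mathcal O)$.

The resulting law dominates $P^{\rm FK}$. To see this, keep the nodes with $E_r(v)\not\subset\Lambda$ open, couple monotonically with the stationary heat bath for $P_\Lambda^{\rm FK}$, and let $\Lambda\uparrow E$.

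Conversely, for fixed $\Lambda$ and large $r$, the process is dominated by that heat bath started from all nodes open. The law therefore converges to $P^{\rm FK}$ as $r,t\to\infty$.

Given $\mathcal O$, add up independent uniform elements of the spaces $\mathcal K_{E_s(v)}(\mathcal O)$, one for each node. The conditional mean of $\chi_B$ is the indicator that $B$ is forced in every $E_s(v)$. By Eq. (C1), the law of the sum converges to $\mu^+$ as $r,t\to\infty$ and then $s\to\infty$.

All these rules have finite range, so they can be run on large quotients. A diagonal sequence proves item 3. ∎

## Appendix D: The hyperbolic model

Three consecutive powers of $\omega$ are linearly independent. We use the following consequences.

- A nonzero local codeword has weight at least three and is not supported on three consecutive edges.
- The only nonzero local codeword on four consecutive edges is $1101$, read in the direction of the numbering.
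- The local checks are the words $({\rm Tr}\,c\omega^j)_j$ with $c\in\mathbb F_8$. A nonzero check has weight four and does not vanish on three consecutive edges.

A redundancy is a set of edges whose restriction to each vertex is a check.

### 1. Gauss–Bonnet and (A1)

For a vertex set $K$ and $v\in K$, let $d$ be the number of neighbors of $v$ in $K$. Let $a$ be the number of runs they form around $v$, with $a=0$ when $d\in\{0,7\}$. Define the curvature
$$\kappa_K(v)=6-d-2a .$$
The vertex $v$ lies in $d-a$ triangles of $K$. So for finite $K$, the total curvature is six times the Euler characteristic of the induced complex. If $K$ is nonempty and its complement has no finite component, that complex has no holes. Thus
$$\sum_{v\in K}\kappa_K(v)\ge6.\tag{D1}$$

Let $U$ be the vertex support of a redundancy, and let $K$ be $U$ together with some components of its complement. Every $v\in K$ has $d\ge4$, and no three consecutive neighbors of $v$ are missing. Hence
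$$-4\le\kappa_K(v)\le-1.\tag{D2}$$
The value $-1$ occurs only if no neighbor is missing, or if exactly two consecutive neighbors are missing.

If $U$ were finite and nonempty, filling the finite components of its complement would contradict Eq. (D1). This proves (A1) for every choice of handedness.

### 2. Confinement

Assume the choice is mixed. By periodicity, there is an $L$ such that any $L$ consecutive vertices of a strip include both kinds. The all-ones configuration is a codeword.

Let $x\ne0$ be finite. Let $K$ consist of the endpoints of its edges, with the finite components of the complement filled. Call a vertex *flat* if it is not violated and has $d=4$, $a=1$.

A violated vertex has curvature at most $3$. A flat vertex has curvature $0$. Every other vertex has curvature at most $-1$, by the first property of local codewords. By Eq. (D1), at most $4\mathcal H(x)$ vertices are not flat.

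Suppose that all vertices of $K$ within distance $L+2$ of $v_0$ are flat. Call its four neighbors $v_{-2},v_{-1},v_1,v_2$, in order. Then $v_1$ has the consecutive neighbors $v_{-1},v_0,v_2$, and exactly one more. This fourth neighbor lies next to $v_2$, since otherwise $v_2$ would have a run $\{v_0,v_1\}$ of length two. Repeating the argument gives a strip segment $v_0,\dots,v_L$.

At each $v_i$ the local word is $1101$ or its reverse. It uses exactly one of the *rungs* $v_{i-1}v_i$ and $v_iv_{i+1}$, so used and unused rungs alternate. The order $v_{i-2},v_{i-1},v_{i+1},v_{i+2}$ also alternates between clockwise and counterclockwise. All these vertices therefore have the same handedness, a contradiction.

Thus every vertex of $K$ is within distance $L+2$ of a vertex that is not flat. This gives $|x|\le C\mathcal H(x)$ and proves (A2).

### 3. Redundancies are thick

Fix a vertex $o$. Write $|v|$ for the distance from $o$, and $\mathbb B_N$ for the ball of radius $N$. We use the standard layer structure of the tiling.

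Each $v\ne o$ has two *lateral* neighbors at the same distance, $p\in\{1,2\}$ parents, and $5-p$ children. The cyclic order is: parents, a lateral neighbor, children, the other lateral neighbor. The two outer children are shared with the lateral neighbors. The other $3-p$ children have no further parent. It follows that $|\mathbb B_N|\asymp\varphi^{2N}$, where $\varphi=(1+\sqrt5)/2$.

**Lemma D.1.** *If the support $U$ of a redundancy contains $o$, then*
$$|U\cap\mathbb B_{N+1}|\ge\frac{c\,(13/8)^N}{N+1}$$
*for an absolute constant $c>0$.*

*Proof.* Let $K$ be $U$ together with those components of its complement that lie in $\mathbb B_N$. Put $K_R=K\cap\mathbb B_R$. For $R\le N$, the complement of $K_R$ has no finite component. Write $\kappa=\kappa_K$ and $\kappa^-(v)=\kappa_{K_{|v|}}(v)$. Equations (D1) and (D2) give
$$6\le\sum_{v\in K,\,|v|=R}\kappa^-(v)-\sum_{v\in K,\,|v|<R}|\kappa(v)|.\tag{D3}$$

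Let every vertex of $K$ divide a unit weight equally among its parents in $K$, if it has any. Let $w(v)$ be the weight that $v$ receives. We claim that, for $v\in K\setminus o$,
$$\kappa^-(v)+1.3\le1.6\,|\kappa(v)|+0.8\,w(v).\tag{D4}$$

Suppose first that $|\kappa(v)|\ge2$. Let $d^-\ge1$ count the parents and lateral neighbors of $v$ in $K$. Then $\kappa^-\le4-d^-\le3$. At least $4-d^-$ children lie in $K$, so $w\ge(4-d^-)/2$. These bounds imply Eq. (D4).

If $|\kappa(v)|=1$, we need $\kappa^-\le0.3+0.8w$. The table lists all cases, and the inequality holds in each.

| Missing neighbors | $\kappa^-$ | Lower bound on $w$ |
|---|---|---|
| none | $2-p$ | $4-p$ |
| two children | $2-p$ | $(3-p)/2$ |
| a lateral neighbor and a child | $3-p$ | $3.5-p$ |
| a lateral neighbor and a parent | $4-p$ | $4.5-p$ |
| two parents | $0$ | $0$ |

Put $s=8/13$, so that $s/(1-s)=1.6$ and $1.3s=0.8$. Multiply Eq. (D3) by $s^R$ and sum over $0\le R\le N$. This gives
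$$6\le\sum_{v\in K_N}s^{|v|}\big(\kappa^-(v)-1.6|\kappa(v)|\big)+6.4\,s^N|K_N|.$$
The term $v=o$ is at most $4.4$. By Eq. (D4), the other terms sum to at most
$$1.3\sum_{v\in K_N\setminus o}s^{|v|}\big(s\,w(v)-1\big)\le1.3\,s^{N+1}|K_{N+1}|,$$
because the weight received by one layer is at most the size of the next. Hence $|K_{N+1}|\ge c\,s^{-N}$.

From each vertex of $K\setminus U$, follow children that have a single parent until $U$ is reached. This happens within $\mathbb B_{N+1}$. Each vertex of $U$ is reached from at most $N$ starting points, which proves the lemma. ∎

We may take $\Gamma$ to be a closed surface group. It has the rapid decay property [20]: convolution by a function supported in a word ball of radius $N$ has norm at most $CN^C$ times the $\ell^2$ norm of that function.

The kernel $\mathbf 1[{\rm dist}(v,w)\le N+1]$ is a fixed-size matrix of such convolutions, supported in word balls of radius $O(N)$. Its norm is therefore at most $CN^C\varphi^N$. Since $13/8>\varphi$, Lemma D.1 gives (A3). This proves item 1 of Theorem IV.1.

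### 4. Uniform handedness

Suppose all vertices have the same handedness. In each strip, the words $1101$ fit together into a ladder. It consists of all the *rails* $v_iv_{i+2}$ and every second rung. Call the remaining rungs *idle*.

Every edge is a rung of two strips. It is idle in exactly one of them, because the two middle letters of $1101$ differ.

Open the vertices independently with any probability less than one. Almost surely, every strip has an idle rung with both endpoints closed. We show that any redundancy $z$ supported on open vertices then vanishes.

Let $r_i=z(v_{i-1}v_{i+1})$. If $v_iv_{i+1}$ is a ladder rung, orthogonality to the local codewords at its endpoints gives
$$r_{i-1}+r_{i+1}=z(v_iv_{i+1})=r_i+r_{i+2}.$$
So the sum of the two rails flanking an idle rung is constant along the strip. It is zero at a closed idle rung, and hence everywhere.

Now take two successive idle rungs of a strip, and let $e$ be the ladder rung between them. In the other strip through $e$, the rung $e$ is idle, and these two edges are its flanking rails. So $z$ agrees on them. Thus $z$ is constant on the idle rungs of each strip, and therefore zero on them. Every edge is idle in some strip, so $z=0$.

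The argument is unaffected by opening one more vertex $v$. If a nonzero $\alpha\in D_v$ were forced in every $\Lambda$ by the other open vertices, linear duality and compactness would give an open redundancy with $z_v=\alpha$. By the upper bound in Eq. (A4), $\phi$ therefore vanishes identically. Lemma A.1 proves item 2.

### 5. Closed surfaces without redundancies

**The pattern.** Identify directed edges with elements of
$$G=\langle\sigma,\iota\mid\sigma^7=\iota^2=(\sigma\iota)^3=1\rangle .$$
Right multiplication by $\sigma$ turns an edge counterclockwise about its tail, and right multiplication by $\iota$ reverses it. Left multiplication gives the symmetries of the tiling.

Map $G$ to $SL_2(\mathbb F_8)$ by
$$\sigma\mapsto\begin{pmatrix}\omega&0\\0&\omega^{-1}\end{pmatrix},\qquad \iota\mapsto\begin{pmatrix}\omega^2&\omega^6\\\omega^6&\omega^2\end{pmatrix}.$$
The images of $\sigma$, $\iota$ and $\sigma\iota$ have orders $7$, $2$ and $3$. The kernel $\Gamma$ is therefore a closed surface group.

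Label the directed edge $g$ by the row vector $(a,b)=(1,0)g$. Make a vertex clockwise if its outgoing edges have $ab=0$, and counterclockwise otherwise.

Advancing two rungs along a strip multiplies by $\iota\sigma\iota\sigma^{-1}$ or by a conjugate of it. This matrix has trace $\omega$, so it has order nine and permutes the nine lines of $\mathbb F_8^2$ cyclically. Exactly two of these lines are axes. The choice is therefore mixed. It also follows that all nonzero labels occur.

**The tower.** Let $\Gamma_0=\Gamma$, and let $\Gamma_{n+1}$ be generated by the squares in $\Gamma_n$. These subgroups are normal in $G$, and their index in $\Gamma$ is a power of two. Their intersection is trivial, because surface groups are residually finite $2$-groups [21].

Let $G_1$ be the stabilizer of $(1,0)$ in $G$. Its image in $SL_2(\mathbb F_8)$ is unipotent, so $G_1/\Gamma_n$ is a $2$-group. It acts on the redundancies of the $n$th quotient. A $2$-group acting on a nonzero $\mathbb F_2$-space fixes a nonzero vector. It therefore suffices to exclude redundancies $f(a,b)$ that depend only on the label.

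**The computation.** We allow $f$ to take values in $\mathbb F_8$. It is invariant under $\iota$. Its components along $\sigma$-orbits have eigenvalues $\omega^j$, with $j\in\{1,2,4\}$ off the axes and $j\in\{3,5,6\}$ on them.

Scalars commute with $\sigma$ and $\iota$, so we may assume that $f$ is homogeneous of some degree $h$ modulo $7$. Off the axes, the monomial $b^h(a/b)^i$ has eigenvalue $\omega^{2i-h}$. Hence
$$f(a,b)=(ab)^{4h}\,\ell(a/b),\qquad \ell(r)=c_1r+c_2r^2+c_4r^4,$$
and $\ell$ is additive. On the two axes the eigenvalues are $\omega^h$ and $\omega^{-h}$. They cannot both be allowed, so $f(1,0)f(0,1)=0$.

On the line $a+b=1$, the involution $\iota$ exchanges the pairs
$$(1,0)\leftrightarrow(\omega^2,\omega^6),\quad(0,1)\leftrightarrow(\omega^6,\omega^2),\quad(\omega,\omega^3)\leftrightarrow(\omega^5,\omega^4),\quad(\omega^3,\omega)\leftrightarrow(\omega^4,\omega^5).$$
Put $u=\ell(\omega^3)$, $u'=\ell(\omega^4)$, $u''=\ell(\omega^2)$ and $\lambda=\omega^h$. The first two pairs give $f(1,0)=\lambda^4u$ and $f(0,1)=\lambda^4u'$, so $uu'=0$.

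The last two pairs give $\lambda\ell(\omega^5)=\ell(\omega)$ and $\lambda\ell(\omega^2)=\ell(\omega^6)$. By additivity these become
$$\lambda(u''+u)=u''+u',\qquad \lambda u''=u+u'.$$
Thus $u''=(1+\lambda)u$ and $u'=(1+\lambda+\lambda^2)u$. The polynomial $1+\lambda+\lambda^2$ has no root in $\mathbb F_8$, so $u=u'=u''=0$. Since $\omega^2,\omega^3,\omega^4$ form a basis, $f=0$.

Each quotient thus has $3|V_n|$ independent checks on $7|V_n|/2$ bits, and its rate is $1/7$. This proves item 3 of Theorem IV.1. ∎
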